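# Steepest-Descent Ishikawa Methods for Continuous Strongly Accretive Mappings on Convex Sets: Counterexamples, Uniform Smoothness and Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steepest-descent Ishikawa method of Buong, Anh and Binh for a nonexpansive self-mapping $T$ of a bounded closed convex set $Q$ and a strongly accretive mapping $F=I-f$, where $f:Q\to Q$ is only continuous. The method converges in uniformly smooth spaces. If $X$ is smooth but not uniformly smooth, it can diverge in $\ell_2(X)$ from every starting point except the solution, for steps such as $t_k=(k+1)^{-\nu}$, $0<\nu\le1$. This occurs for uniformly convex, uniformly Gâteaux differentiable norms arbitrarily close to that of $\ell_2$.

For $T=I$ the method is Mann's iteration for $f$. For steps with $t_k\to0$ and $\sum t_k=\infty$, we prove that it converges in every superreflexive space, and that it can diverge in a renorming of $\ell_2(X)$ whenever $X$ is not superreflexive. In one reflexive, strictly convex space with a uniformly Gâteaux differentiable norm, each such sequence of steps fails for some locally Lipschitz $f$.

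*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H06, 47H09, 46B20.

*Keywords.* Strongly accretive mapping; variational inequality; Mann iteration; superreflexivity.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space and
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
When $E$ is smooth, $j(x)$ denotes the only element of $J(x)$. Let $Q\subset E$ be closed and convex. A mapping $F:Q\to E$ is $\eta$-strongly accretive if for all $x,y\in Q$ there is $\psi\in J(x-y)$ with $\langle Fx-Fy,\psi\rangle\ge\eta\|x-y\|^2$. The mapping $f=I-F$ is then called strongly pseudocontractive.

The steepest-descent method for $Fx=0$, which is also Mann's iteration for $f$, is
$$x^{k+1}=(I-t_kF)x^k=(1-t_k)x^k+t_kfx^k,\quad k\ge1. \tag{1}$$
Given a nonexpansive $T:Q\to Q$, Buong, Anh and Binh [3] combined (1) with an Ishikawa step,
$$x^{k+1}=(I-t_kF)T^kx^k,\qquad T^k=(1-\beta_k)I+\beta_kT\big((1-\alpha_k)I+\alpha_kT\big), \tag{2}$$
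in order to solve the variational inequality
$$p_*\in\mathrm{Fix}(T):\quad\langle Fp_*,j(p_*-p)\rangle\le0\quad\forall p\in\mathrm{Fix}(T). \tag{3}$$
Their conditions on the parameters are:

- (t) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$;
- (β) $\beta_k\in[a,b]\subset(0,1)$;
- (α) $\alpha_k\in[0,\bar a]\subset[0,1)$ and $\alpha_k\to0$.

They prove strong convergence for $Q=E$ in two classes of spaces: uniformly smooth spaces, and reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm. Their Remarks 3 and 4 consider the method on a closed convex subset. Their hypotheses on $F$ make $f$ a contraction. We ask how far this requirement can be weakened on convex subsets, and work under the following condition:

- (F) $Q$ is nonempty, bounded, closed and convex, $f:Q\to Q$ is continuous, and $F=I-f$ is $\eta$-strongly accretive, where $\eta\in(0,1)$.

Earlier convergence theorems for (1) in this setting assume that $E$ is uniformly smooth (Weng [16], Chidume [5], Zhou and Jia [19]; see also Xu and Roach [18]) or that $f$ is uniformly continuous (Chang et al. [4]). For the implicit counterpart of (2), Morales [12] obtained convergence for bounded continuous $f$ in reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property. We know of no earlier example in which (1) or (2) fails under (F) and the parameter conditions above.

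We show that the two classes of [3] separate under (F), and that (1) and (2) depend on different geometric properties.

* Method (2) always converges in $\ell_2(X)$, with $X$ smooth, if and only if $X$ is **uniformly smooth** (Theorem 2.3). This holds for each choice of parameters satisfying (t), (β), (α) and
$$D:=\sup_k|1/t_{k+1}-1/t_k|<\infty. \tag{4}$$
* Under (t), method (1) converges in every **superreflexive** space, with no smoothness assumption (Theorem 2.4). It always converges under every equivalent norm on $\ell_2(X)$ if and only if $X$ is superreflexive (Theorem 2.6).

Both kinds of divergence occur in the second class of [3]. The first construction exploits near-corners of the unit ball. That corners cause anomalies for accretive operators is known from Crandall and Liggett [6]. The second uses bases introduced by Brunel and Sucheston [2], which Ostrovskii and Randrianantoanina [13] used to build metric embeddings into all non-superreflexive spaces.

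We shall need the following standard facts. In a smooth space,
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{5}$$
A smooth norm is uniformly Gâteaux differentiable exactly when each function $x\mapsto\langle y,j(x)\rangle$ is uniformly continuous on bounded sets. In a uniformly smooth space, $j$ itself is uniformly continuous on bounded sets, and nonexpansive self-mappings of nonempty bounded closed convex sets have fixed points [11]. A space is superreflexive exactly when it has an equivalent uniformly convex norm [10].

In an $\ell_2$-sum $(\sum Y_n)_2$, the duality mapping acts coordinatewise. Such sums preserve reflexivity and strict convexity. They also preserve uniform Gâteaux differentiability, since it suffices to check the criterion above for finitely supported $y$. The sum is uniformly convex if the $Y_n$ have a common modulus of convexity [8]. Hence $\ell_2(X)$ is superreflexive, or uniformly smooth, whenever $X$ is.

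**Lemma 1.1.** ([9]) *A continuous strongly pseudocontractive self-mapping of a nonempty closed convex subset of a Banach space has a unique fixed point.*

**Lemma 1.2.** ([15]) *Let $\{x^k\}$ and $\{w^k\}$ be bounded, let $x^{k+1}=(1-\beta_k)x^k+\beta_kw^k$, and assume (β). If $\limsup(\|w^{k+1}-w^k\|-\|x^{k+1}-x^k\|)\le0$, then $\|x^k-w^k\|\to0$.*

**Lemma 1.3.** ([17]) *If $a_k\ge0$, $c>0$, (t) holds and $a_{k+1}\le(1-ct_k)a_k+o(t_k)$, then $a_k\to0$.*

**Lemma 1.4.** ([2]; see also [13, Section 2]) *If $X$ is not superreflexive, there is a Banach space with a basis $\{e_m\}$ such that:*

*(i) its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to $1$;*

*(ii) inserting or removing zero coefficients does not change the norm of a finite sum $\sum c_me_m$;*

*(iii) replacing two adjacent coefficients by their sum does not increase that norm.*

Section 2 contains the theorems and their proofs. Section 3 gives two explicit spaces.

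## 2. Main results

Put $\kappa=1-\eta$. We begin with what the usual arguments give. The proof below adapts those of [3], [12] and [14], and is included to show what the counterexamples must avoid.

**Proposition 2.1.** *Assume (F), (t), (β) and (α), and let $T:Q\to Q$ be nonexpansive. Suppose that either*

*(a) $E$ is uniformly smooth, or*

*(b) $E$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, $\mathrm{Fix}(T)\ne\emptyset$, and $f$ is uniformly continuous.*

*Then (3) has a unique solution, and (2) converges strongly to it from every $x^1\in Q$.*

*Proof.* We can write $x^{k+1}=(1-\beta_k)x^k+\beta_kw^k$ with $\|w^k-Tx^k\|\le(\alpha_k+t_k/a)\operatorname{diam}Q$. By Lemma 1.2,
$$x^k-Tx^k\to0,\qquad T^kx^k-x^k\to0,\qquad x^{k+1}-x^k\to0. \tag{6}$$
This step is valid in every Banach space.

For $s\in(0,1)$, Lemma 1.1 gives a fixed point $y_s$ of $sf+(1-s)T$. Since $I-T$ is accretive,
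$$s\langle Fy_s,j(y_s-x)\rangle\le\|x-Tx\|\operatorname{diam}Q,\qquad x\in Q. \tag{7}$$
Fix an ultrafilter $\mathcal U$ along which $s\to0$. The minimizers of $z\mapsto\lim_{\mathcal U}\|y_s-z\|^2$ on $Q$ form a nonempty closed convex $T$-invariant set. It contains a fixed point $p$ of $T$. In case (a) this follows from the fixed point property. In case (b), take the unique point of the set nearest to a given fixed point.

Differentiating along the segment from $p$ to $fp$ gives $\lim_{\mathcal U}\langle Fp,j(p-y_s)\rangle\le0$. On the other hand, (7) with $x=p$ gives $\eta\|y_s-p\|^2\le\langle Fp,j(p-y_s)\rangle$. Hence $y_s\to p$ along $\mathcal U$.

Let $q^k\in Q$ satisfy $q^k-Tq^k\to0$. Put $x=q^k$ in (7), let $k\to\infty$, and then pass to the limit along $\mathcal U$. We obtain
$$\limsup_k\langle Fp,j(p-q^k)\rangle\le0. \tag{8}$$
Constant sequences show that $p$ solves (3). Strong accretivity gives uniqueness.

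By (5),
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2t_k\langle FT^kx^k,j(x^{k+1}-p)\rangle.$$
The last pairing equals $\langle Fq^k,j(q^k-p)\rangle+o(1)$, where $q^k=T^kx^k$ in case (a) and $q^k=x^{k+1}$ in case (b). By (6), (8) and strong accretivity, it is at least $\eta\|x^k-p\|^2-o(1)$. Lemma 1.3 completes the proof. □

For the converse of (a), we locate a near-corner of the unit ball at every small scale.

**Lemma 2.2.** *Let $X$ be smooth but not uniformly smooth, and let $\varepsilon\in(0,1)$. There are $R,C\ge1$ and $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0)$ there are $\ell\in[\tau,C\tau]$, $u,v\in X$ and $h\in X^*$ such that*
$$\|u\|=\|h\|=1,\qquad\|v\|\le R,\qquad h(v)=1,\qquad\langle v,j(u+\ell v)\rangle=0,$$
$$1-(1+\varepsilon)\ell\le h(u)\le1-\ell.$$

*Proof.* The modulus of smoothness divided by its argument is nondecreasing and has a positive limit at $0$. So there is $c\in(0,1]$ such that, for every $\tau>0$, some unit vectors $x,y$ satisfy
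$$\|x+\tau y\|+\|x-\tau y\|-2\ge2c\tau.$$
Fix an integer $m\ge6/(c\varepsilon)$, put $s_i=(2m+1)^i\tau$, and take $\tau$ so small that $s_m\le c/8$.

The function $\varphi(s)=\|x+sy\|$ is convex and differentiable on $(-1,1)$. It satisfies $|\varphi'|\le1$ and $\varphi'(\tau)-\varphi'(-\tau)\ge2c$. By telescoping, there is $0\le i<m$ with
$$\varphi'(-s_i)-\varphi'(-s_{i+1})\le2/m. \tag{9}$$
Set
$$z=x-s_iy,\qquad\sigma=\varphi'(-s_i)/\|z\|,\qquad w=y-\sigma z,\qquad\delta=ms_i,$$
and let $h$ be the norm-one functional that norms $x+\tau y$. Then $\langle w,j(z)\rangle=0$, $\|w\|\le2$, $|\sigma|\le8/7$ and $\delta\le1/16$. Moreover,
$$h(z)\ge\|z\|-4s_i,\qquad h(w)=\varphi'(\tau)-\varphi'(-s_i)+\sigma(\|z\|-h(z))\ge c.$$

The number $\delta'=\delta/(1+\delta\sigma)$ is at most $2\delta=s_{i+1}-s_i$. Therefore (9) gives
$$\nu:=\|z-\delta w\|=(1+\delta\sigma)\varphi(-s_i-\delta')\le\|z\|+2\delta/m.$$
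Also $\nu\ge\|z\|$, because $\langle w,j(z)\rangle=0$. Thus $7/8\le\nu\le2$ and $\nu-6\delta/m\le h(z)\le\nu$.

Take $u=(z-\delta w)/\nu$, $v=w/h(w)$ and $\ell=\delta h(w)/\nu$. Then $u+\ell v=z/\nu$, $\|v\|\le2/c$ and $\tau\le\ell\le2s_m$. Finally,
$$1\ge h(u)+\ell=\frac{h(z)}\nu\ge1-\frac{6\ell}{mc}\ge1-\varepsilon\ell.\qquad\square$$

**Theorem 2.3.** *Let $X$ be a smooth Banach space, let $E=\ell_2(X)$, and fix $\eta\in(0,1)$ and parameters satisfying (t), (β), (α) and (4). Then (2) converges strongly for all $Q,f$ satisfying (F), all nonexpansive $T:Q\to Q$ and all $x^1\in Q$ if and only if $X$ is uniformly smooth.*

*If $X$ is not uniformly smooth, one can choose $Q\ne\{0\}$, $f$ and $T$ so that $\mathrm{Fix}(T)=\{0\}$ and $\|fx\|\le\mathrm{const}\cdot\|x\|$, while for every $x^1\in Q\setminus\{0\}$ the sequence (2) diverges, with $\|x^k\|>1$ infinitely often.*

*Proof.* Sufficiency is Proposition 2.1(a). Suppose that $X$ is not uniformly smooth.

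*Step 1. Choice of scales.* Apply Lemma 2.2 with $\varepsilon=a^2/16$, and put
$$L=\frac{16}{\kappa\varepsilon},\qquad K=\frac{2CL\exp(4D)}{\varepsilon}.$$
Choose $k_0$ such that $Lt_k<\tau_0$, $CLt_k\le\varepsilon$ and $\alpha_k\le\varepsilon$ for $k\ge k_0$. Split $\{k\ge k_0\}$ into consecutive intervals $I_n=[k_n,k_{n+1})$, $n\ge0$, with $1\le\sum_{I_n}t_k\le2$.

By (4), $t_k/t_{k+1}\le1+Dt_k$ and $t_{k+1}/t_k\le1+Dt_{k+1}$. So $t_k$ varies by a factor of at most $\exp(4D)$ on $I_{n-1}\cup I_n$. For $n\ge1$, let $\ell_n,u_n,v_n,h_n$ be given by Lemma 2.2 with $\tau=L\max_{I_{n-1}\cup I_n}t_k$. Then $\ell_n\le\varepsilon$ and
$$Lt_k\le\ell_n\le\varepsilon Kt_k/2,\qquad k\in I_{n-1}\cup I_n. \tag{10}$$

*Step 2. The data.* Put $\lambda_n=h_n(u_n)$ and $z_n=u_n+\ell_nv_n$. Note that $\|z_n\|\ge h_n(z_n)\ge1/2$. If $x_n=r_nu_n+s_nv_n$, then applying $j(z_n)$ and $h_n$ gives $|r_n|\le2\|x_n\|$ and $|s_n|\le3\|x_n\|$. Hence
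$$Q=\big\{x=(r_nu_n+s_nv_n)_{n\ge1}:\ r_n,s_n\ge0,\ \|r\|_2\le1,\ \|s\|_2\le K\big\}$$
is bounded, closed and convex. With $r_0=0$, define
$$(Tx)_n=\frac{h_n(x_n)}{\max\{1,\|(h_i(x_i))_i\|_2\}}\,u_n,\qquad (fx)_n=\frac\kappa2r_{n-1}u_n+K\Big(r_n-\frac{s_n}{\ell_n}\Big)_+v_n.$$
Both mappings send $Q$ into $Q$.

The mapping $T$ is the composition of a norm-one operator $E\to\ell_2$, the projection onto the unit ball of $\ell_2$, and an isometry $\ell_2\to E$. It is therefore nonexpansive. Since every $\lambda_n<1$, its only fixed point is $0$.

Each component of $f$ is continuous, and $\|(fx)_n\|\le\kappa\|x_{n-1}\|+2KR\|x_n\|$ on $Q$, where $x_0=0$. A convergent sequence in $E$ has uniformly small tails. So $f$ is continuous, and it has the stated growth bound.

The first summand in $f$ is $\kappa$-Lipschitz. To treat the second, write the $n$th component of a difference of two points of $Q$ as $w=\rho z_n+\sigma v_n$. Here $\sigma$ is the increment of $s_n-\ell_nr_n$. Monotonicity of $j$ and $\langle v_n,j(\rho z_n)\rangle=0$ give $\sigma\langle v_n,j(w)\rangle\ge0$. The coefficient $K(r_n-s_n/\ell_n)_+$ is a nonincreasing function of $s_n-\ell_nr_n$. Thus the second summand contributes a nonpositive amount to $\langle fx-fy,j(x-y)\rangle$, and (F) holds.

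*Step 3. Growth in one step.* Suppose that $\|x^k\|\le1$ and $k\in I_{n-1}\cup I_n$. The denominator in the definition of $T$ then equals $1$ at both points where $T^k$ evaluates it. Omitting the indices $k$ and $n$, the $n$th component of $T^kx^k$ has coordinates
$$r'=(1-\beta)r+\beta\mu(\lambda r+s),\qquad s'=(1-\beta)s,\qquad\text{where }\mu=1-\alpha(1-\lambda).$$
Since $1-\lambda\le(1+\varepsilon)\ell$ and $1-\mu\le2\varepsilon\ell$,
$$r'\ge\big(1-(\beta+3\varepsilon)\ell\big)r+(\beta-\varepsilon)s. \tag{11}$$
Define $V_n^k=r_n^k+\varepsilon s_n^k$. Then (11) implies $r_n'\ge V_n^k/2$.

Let $\omega=\beta(1+\beta/2)\le3/2$. By (10), $\varepsilon tK\ge\omega\ell$ and $t\le\varepsilon\ell$. Hence
$$\begin{aligned}
V_n^{k+1}-\tfrac\kappa2t\,r'_{n-1}&\ge(1-t)r'+\omega(\ell r'-s')\\
&\ge\big(1+(\omega-\varepsilon)\ell\big)r'-(\beta-\beta^2/2)s\\
&\ge\big(1+(\beta^2/2-7\varepsilon)\ell\big)r+(\beta^2/2-\varepsilon)s\\
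&\ge(1+\varepsilon\ell)V_n^k.
\end{aligned}$$
The third line uses (11) and $\ell\le\varepsilon$. The fourth uses $\beta^2/2\ge8\varepsilon$.

For $k\in I_n$ this estimate applies to both components $n$ and $n+1$. Therefore, if $\|x^k\|\le1$,
$$V_n^{k+1}\ge\Big(1+\frac{16}\kappa t_k\Big)V_n^k,\qquad V_{n+1}^{k+1}\ge V_{n+1}^k+\frac\kappa4t_kV_n^k. \tag{12}$$

*Step 4. Divergence.* Let $x^1\ne0$. From the definitions, $x_n^k\ne0$ implies $x_n^{k+1}\ne0$ and $x_{n+1}^{k+1}\ne0$. As $k_n\ge n$, we have $V_n^{k_n}>0$ for all large $n$.

Suppose that $\|x^k\|\le1$ for all large $k$. Then (12) gives, for large $n$,
$$V_{n+1}^{k_{n+1}}\ge4\sum_{\substack{l,k\in I_n\\l<k}}t_lt_k\,V_n^{k_n}=2\Big[\Big(\sum_{I_n}t_k\Big)^2-\sum_{I_n}t_k^2\Big]V_n^{k_n}\ge\frac32V_n^{k_n},$$
since $t_k\le1/4$. This contradicts the boundedness of $Q$. So $\|x^k\|>1$ infinitely often. By (6), the only possible limit is $0$, and the sequence diverges. □

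When $T=I$, uniform smoothness is no longer needed. We compare the iterates with a moving point near the solution, built from both past and future values of $f$. The averaging scale is selected by the familiar differentiation argument for Lipschitz curves in uniformly convex spaces; compare [1].

**Theorem 2.4.** *Let $E$ be superreflexive, and assume (F) and (t). Then (1) converges strongly to the fixed point of $f$ from every $x^1\in Q$.*

*Proof.* By Lemma 1.1, translation and scaling, we may assume that $0\in Q$, $f0=0$ and $Q$ lies in the unit ball. Strong accretivity gives
$$(1-\lambda\kappa)\|x-y\|\le\|x-y-\lambda(fx-fy)\|,\qquad x,y\in Q,\ \lambda>0. \tag{13}$$

Fix $\varepsilon\in(0,1/2)$. Choose $0<h_0\le\varepsilon/2$ such that $\|fy\|\le\varepsilon$ whenever $y\in Q$ and $\|y\|\le2h_0$. Let $|\cdot|\le\|\cdot\|$ be an equivalent uniformly convex norm. There is $\theta>0$ such that
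$$\Big|\frac{x+y}2\Big|^2\le\frac{|x|^2+|y|^2}2-\theta\qquad\text{if }\|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon.$$
Fix an integer $N\ge2/(\theta\varepsilon)$.

For large $n$, choose $m<n$ with $S=\sum_{m\le k<n}t_k\in[1,2]$. Since $m\to\infty$ with $n$, we may assume that $t_k\le\min\{\eta/2,\,2^{-N-2}h_0\}$ for $k\ge m$. Put $s_k=\sum_{m\le l<k}t_l$. Let $g(s)=fx^k$ on $[s_k,s_{k+1})$ for $m\le k<n$, and let $g=0$ elsewhere. Define
$$A_h(s)=\frac1h\int_s^{s+h}g(r)\,dr,\qquad\Phi(h)=\int_{\mathbb R}|A_h(s)|^2ds\in[0,2].$$
Since $A_{2h}(s-h)$ is the midpoint of $A_h(s-h)$ and $A_h(s)$,
$$\Phi(h)-\Phi(2h)\ge\theta\operatorname{meas}\{s:\|A_h(s)-A_h(s-h)\|\ge\varepsilon\}.$$
For some $h\in\{2^{-1}h_0,\dots,2^{-N}h_0\}$, this measure is at most $\varepsilon$. The difference $A_h(s)-A_h(s-h)$ has norm at most $2$ and vanishes outside an interval of length $3$. So the integral of its norm is at most $5\varepsilon$.

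For this $h$, set
$$z(s)=2\int_{\mathbb R}\Big(1-\frac{|r-s|}h\Big)_+g(r)\,dr,\qquad z^k=z(s_k).$$
Then $z'(s)=2(A_h(s)-A_h(s-h))$, and hence
$$\sum_{m\le k<n}\|z^{k+1}-z^k\|\le10\varepsilon. \tag{14}$$

Each $z^k$ is a combination of the points $fx^l$ with nonnegative coefficients whose sum is at most $2h\le\varepsilon$. For $m\le k<n$, the coefficient of $fx^k$ is at least
$$2t_k(1-t_k/h)\ge\lambda_k:=t_k/(1-t_k).$$
Consequently $y^k=z^k-\lambda_kfx^k$ belongs to $Q$, and $\|fy^k\|\le\varepsilon$. Apply (13) to $x^k,y^k,\lambda_k$ and multiply by $1-t_k$:
$$(1-\lambda_k\kappa)\|x^{k+1}-(1-t_k)z^k\|\le(1-t_k)\|x^k-z^k\|+\varepsilon t_k.$$
Since $t_k\le\eta/2$, we have $\lambda_k\kappa\le(1-\eta/2)t_k\le1/2$. It follows that
$$\|x^{k+1}-z^{k+1}\|\le(1-\eta t_k/2)\|x^k-z^k\|+3\varepsilon t_k+\|z^{k+1}-z^k\|.$$
Iterating and using (14), we get $\|x^n\|\le\exp(-\eta/2)\|x^m\|+18\varepsilon$. Take upper limits, and then let $\varepsilon\to0$. □

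We turn to divergence of (1). Let $d_1,\dots,d_n$ be the standard basis of $\mathbb R^n$. Say that $Y=(\mathbb R^n,\|\cdot\|)$ has *property (A)* if it has a basis $v_1,\dots,v_n$, with coordinate functionals $\xi_1,\dots,\xi_n$ and simplex $\Delta=\operatorname{conv}\{0,v_1,\dots,v_n\}$, such that:

- (A1) $v_i=\sum_{m\ge i}c_{im}d_m$ with $0\le c_{im}\le1$, and $\sum_{m\ge l}c_{im}d_m\in\Delta$ for all $l\ge i$;
- (A2) $\frac12\sum\lambda_i\le\|\sum\lambda_iv_i\|\le\sum\lambda_i$ whenever all $\lambda_i\ge0$;
- (A3) if $\psi\in J(y)$ and $\psi_m:=\langle d_m,\psi\rangle>0$, then $\xi_m(y)>0$.

**Lemma 2.5.** *For each $n\ge1$, let $Y_n$ be an $n$-dimensional space with property (A), and let $Z=(\sum Y_n)_2$. Let $\eta\in(0,1)$ and let $\{t_k\}$ satisfy (t). Then there are $Q\subset Z$ and a locally Lipschitz $f$ satisfying (F), with $f0=0$, and a point $x^1\in Q$ for which (1) has no convergent subsequence.*

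*Proof.* We first prescribe the orbit. Split the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{I_r}t_k\ge1$. Choose distinct integers $n_r\ge\max\{2,|I_r|\}$. If $k$ is the $i$th element of $I_r$, let $w^k$ be the vector $v_i$ of $Y_{n_r}$. Let $x^1$ be the vector $v_1$ of $Y_1$, and put
$$x^{k+1}=(1-t_k)x^k+t_kw^k.$$
Let $Q$ be the closed convex hull of the simplices of all the $Y_n$. It lies in the unit ball of $Z$.

In the convex combination $x^k$, some two summands of $Z$ together carry weight at least $1-\exp(-1)>1/2$. So $\|x^k\|\ge1/8$ by (A2). Each fixed component of $x^k$ tends to $0$. Thus $\{x^k\}$ has no convergent subsequence. Its terms are distinct, so we can choose radii $\rho_k<1/8$, tending to $0$, for which the balls $B(x^k,\rho_k)$ are pairwise disjoint. This family of balls is locally finite.

Fix $k$, with $w^k=v_i\in Y_n$, and let $P$ be the coordinate projection of $Z$ onto $Y_n$. For every $m$ and every $A>0$ there is $M>0$ such that
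$$As|\psi_m|-M\xi_m(y)\psi_m\le\frac{\kappa}{2n}s^2\qquad\text{if }y\in Y_n,\ \|y\|\le s,\ \psi\in J(y). \tag{15}$$
Indeed, by homogeneity take $s=1$. By (A3) and symmetry, $\xi_m(y)\psi_m$ is nonnegative. It is bounded away from $0$ on the compact set of pairs $(y,\psi)$ where $A|\psi_m|\ge\kappa/(2n)$.

Put $A_n=1/\rho_k$. For $m=n,n-1,\dots,i$, choose $M_m$ from (15) with $A=A_m$, and put $A_{m-1}=A_m+M_m\|\xi_m\|$. On $Q$ define
$$g_m(x)=\big(1-A_m\|x-x^k\|-M_m\xi_m(Px)\big)_+,\qquad f_kx=\sum_{m\ge i}g_m(x)c_{im}d_m.$$
For $m\ge i$ we have $\xi_m(Px^k)=0$, and so $0\le\xi_m(Px)\le\|\xi_m\|\,\|x-x^k\|$. It follows that $0\le g_i\le\dots\le g_n\le1$. Summation by parts and (A1) give $f_k(Q)\subset Q$. The mapping $f_k$ is Lipschitz, vanishes outside $B(x^k,\rho_k)$, and sends $x^k$ to $w^k$.

Let $x,x'\in Q$, $s=\|x-x'\|$, $y=P(x-x')$ and $\Psi\in J(x-x')$. The restriction $\psi$ of $\Psi$ to $Y_n$ belongs to $J(y)$. For each $m$,
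$$g_m(x)-g_m(x')=\vartheta\big(\zeta A_ms-M_m\xi_m(y)\big)$$
for some $\vartheta\in[0,1]$ and $|\zeta|\le1$. Hence (15) gives $\langle f_kx-f_kx',\Psi\rangle\le\kappa s^2/2$.

Now put $f=\sum_kf_k$. This is a locally Lipschitz self-mapping of $Q$ with $f0=0$. At most two terms contribute to $fx-fx'$, so (F) holds. Since $fx^k=w^k$, the prescribed orbit is the sequence (1). □

**Theorem 2.6.** *Let $X$ be a Banach space, and fix $\eta\in(0,1)$ and a sequence satisfying (t). Then (1) converges strongly under every equivalent norm on $\ell_2(X)$, for all $Q,f$ satisfying (F) in that norm and all $x^1\in Q$, if and only if $X$ is superreflexive.*

*If $X$ is not superreflexive, a norm admitting divergence can be chosen arbitrarily close to the original norm, and independently of $\eta$ and $\{t_k\}$.*

*Proof.* Sufficiency is Theorem 2.4. Suppose that $X$ is not superreflexive. Take $\{e_m\}$ from Lemma 1.4, scaled so that $\|e_1-e_2\|=1$. On $\mathbb R^n$ define
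$$N(y)=\Big\|\sum_{m=1}^{n+1}(y_m-y_{m-1})e_m\Big\|,\qquad y_0=y_{n+1}=0.$$
Put $u_i=\sum_{m\ge i}d_m$. Lemma 1.4 gives $N(d_i)=N(u_i)=1$ and $N(y)\ge\max|y_m|$. It also shows that, for $0\le l<m\le n$,
$$\text{replacing }y_{l+1},\dots,y_m\text{ by }y_l\text{ does not increase }N(y). \tag{16}$$

Let $B$ be the unit ball of $N$ and let $0<\sigma\le1/2$. Let $Y_n$ be $\mathbb R^n$ with the norm whose unit ball is $B+\sigma[-1,1]^n$. Then
$$\frac{N(y)}{1+n\sigma}\le\|y\|\le N(y),\qquad\max|y_m|\le(1+\sigma)\|y\|. \tag{17}$$
We claim that $Y_n$ has property (A), with
$$v_i=\theta d_i+(1-\theta)u_i,\qquad\theta=\sigma/8.$$
Since $u_l=\sum_{m\ge l}\theta^{m-l}v_m$, we have $(1-\theta)u_l\in\Delta$, which gives (A1). Condition (A2) follows from (17), because $N(v_i)\le1$ and the last coordinate of $v_i$ is at least $1-\theta$.

The coordinate functionals are
$$\xi_m(y)=\sum_{l=1}^m\theta^{m-l}(y_l-y_{l-1})=\sum_{l=0}^{m-1}\pi_l(y_m-y_l),$$
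where $\pi_0=\theta^{m-1}$ and $\pi_l=(1-\theta)\theta^{m-1-l}$ for $l\ge1$. In particular, $\sum_{l<i}\pi_l\le\theta\pi_i/(1-\theta)$ for $0\le i<m$.

To prove (A3), let $\|y\|=1$, $\psi\in J(y)$ and $\psi_m>0$. Write $y=z+\sigma r$ with $z\in B$ and $r\in[-1,1]^n$, and put $z_0=r_0=0$. Then $z$ and $r$ maximize $\psi$ on their respective sets. Let $i<m$ be the largest index with $\psi_i<0$, or $i=0$ if there is none.

Choose $l\in[i,m]$ with $z_l$ largest. If $z_l>z_m$, the replacement in (16) would keep $z$ in $B$ and increase $\langle z,\psi\rangle$ by at least $\psi_m(z_l-z_m)>0$. Hence $z_l\le z_m$ for all $i\le l\le m$. Since $r_m=1$ and $r_i\le0$,
$$y_l\le y_m\quad(i\le l\le m),\qquad y_i\le y_m-\sigma.$$
All coordinates of $y$ have modulus at most $2$. Therefore
$$\xi_m(y)\ge\pi_i\Big(\sigma-\frac{4\theta}{1-\theta}\Big)>0,$$
which proves the claim.

Given $\varepsilon>0$, choose $\sigma=\sigma_n$ sufficiently small for each $n$. By (17) and Lemma 1.4(i), we can identify $Z=(\sum Y_n)_2$ with a closed subspace of $\ell_2(X)$ so that $\|z\|\le\|z\|_Z\le(1+\varepsilon)\|z\|$. The formula
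$$\|x\|'=\inf_{z\in Z}\big(\|z\|_Z+(1+\varepsilon)\|x-z\|\big)$$
extends the norm of $Z$ to a $(1+\varepsilon)$-equivalent norm on $\ell_2(X)$. By the Hahn–Banach theorem, the data of Lemma 2.5 satisfy (F) for this norm. □

**Remarks**

1. The use of a convex subset in Lemma 2.5 is essential. Suppose that (F) and (t) hold and that the fixed point $p$ is interior to $Q$. For large $k$, the point $q^k=p+t_kFx^k$ lies in $Q$, and $x^k-q^k=x^{k+1}-p$. Strong accretivity for this pair gives
$$(1+\eta t_k)\|x^{k+1}-p\|\le\|x^k-p\|+t_k\|Fq^k\|.$$
Since $Fq^k\to0$, method (1) then converges in every Banach space.

2. An Ishikawa step for $f$ itself does not restore convergence. Consider
$$x^{k+1}=(1-t_k)x^k+t_kf\big((1-\alpha_k)x^k+\alpha_kfx^k\big),\qquad0\le\alpha_k\le\bar a<1.$$
In Lemma 2.5, centre $f_k$ at $(1-\alpha_k)x^k$. Choose disjoint balls so small that each excludes $0$ and every $x^l$ other than its centre. Then $\alpha_kfx^k=0$ for every $k$, and the same divergent orbit results.

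3. We do not know whether (4) can be omitted from Theorem 2.3, or whether $\ell_2(X)$ can be replaced by $X$ in Theorems 2.3 and 2.6.

## 3. Examples

Both examples belong to the second class of spaces in [3].

**Example 3.1.** Fix $\delta>0$. Let $X_n$ be the plane with norm
$$\|(r,s)\|_n=\sqrt{r^2+s^2}+\delta\sqrt{r^2/n^2+s^2},$$
and put $X=(\sum X_n)_2$. Then $E=\ell_2(X)$ is $\ell_2$ with a $(1+\delta)$-equivalent norm. Each $X_n$ is smooth and finite-dimensional, so this norm is uniformly Gâteaux differentiable.

For unit vectors of $X_n$, near equality in the triangle inequality forces near equality for the Euclidean summand. This forces the two vectors to be close, uniformly in $n$. Thus $E$ is uniformly convex. However, $X$ is not uniformly smooth, because
$$\|(1,s)\|_n+\|(1,-s)\|_n-2\|(1,0)\|_n\ge2\delta(s-1/n),\qquad s>0.$$

In this space, (1) always converges under (F) and (t), by Theorem 2.4. Method (2) converges for uniformly continuous $f$, by Proposition 2.1. By Theorem 2.3, it can diverge for continuous $f$. In particular this happens for
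$$t_k=\alpha_k=\frac1{k+1},\qquad\beta_k=0.2+\frac1{k+1},$$
the parameters used in the numerical experiments of [3].

**Example 3.2.** Let
$$Z=\Big(\sum_{n\ge1}\ell_{1+1/n}^{\,n}\Big)_2,$$
a space of the type introduced by Day [7]. It is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

Each summand has property (A) with $v_i=d_i$. Condition (A1) is immediate, and (A2) follows from $n^{1/(n+1)}\le2$. Condition (A3) holds because the $m$th coordinate of $j(y)$ has the sign of $y_m$.

By Lemma 2.5, every choice of parameters satisfying (t), (β) and (α) fails in $Z$ for some $Q$ and some locally Lipschitz $f$ satisfying (F), already with $T=I$. Since $Z$ is separable, it embeds isometrically in $C[0,1]$ and in $\ell_\infty$. Mann's iteration can therefore diverge under (F) and (t) in these two spaces with their usual norms.
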